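# The Cost of Masking: A Square-Root Law for Monarch Convolutions and Sparse Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-quadratic sequence models mix tokens with convolutions $M^{-1}(Mk\odot Mu)$, and language modeling needs these layers to be causal. Monarch Mixer avoids a causal mask by restricting $M$ and padding the input by a constant factor. What would the mask itself cost? We prove that masking a generic order-$p$ Monarch convolution on $n$ tokens requires padded length $\Omega(n^{1+1/(2p)})$, whatever matrices are used to compute it. The bound is tight for the multivariate form of the layer.

The proof rests on a new lower bound method for tensor border rank, which combines differentiation with the quantum Lovász local lemma. For a family of $n\times n\times n$ tensors with $\delta$ parameters, parameter counting proves at most $O(n+\delta^{2/3})$, and linear rank methods stop at $O(n)$. We show that $\delta$ evenly spread generic entries force border rank $\Omega(\sqrt{n\delta})$. This square-root law is optimal, and the method determines the generic rank of every pattern of sufficiently large blocks up to a logarithmic factor. Finally, we show that the masked order-2 layer has arithmetic exponent exactly $(\omega+1)/2$, where $\omega$ is the exponent of matrix multiplication, and that decoding it token by token takes $\Theta(n^{7/4})$ linear operations.

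## 1 Introduction

A Transformer is made causal by erasing the upper triangle of its attention matrix. Sub-quadratic mixers never form their mixing matrix, so this step is not directly available to them. Fu et al. [14] meet this obstacle in Monarch Mixer (M2), an architecture built from Monarch matrices [10]. They set masking aside as a quadratic bottleneck. Instead, they construct special Monarch matrices whose convolutions become causal when $n$ tokens are padded to length about $2n$ for order 2, or about $2^pn$ for order $p$.

This leaves a basic question open: *is masking a learned convolution inherently expensive, or could a better construction absorb the mask at constant overhead?*

The least padded length of a bilinear layer is the rank of its tensor. Ruling out constant overhead therefore takes a superlinear rank bound, and the two standard tools do not provide one here. Linear rank methods cannot exceed $O(n)$ [5, 11]. Counting the $\delta$ parameters of a family gives at most $O(n+\delta^{2/3})$, even after projecting to the best smaller format. Monarch matrices of order at least 2 have $\delta=O(n^{3/2})$, so this bound is also linear.

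We develop a method that passes both limits. If every member of a family has rank at most $r$, then the derivatives of the family are generated by $3r$ two-factor tensors. We place copies of these tensors on all pairs of factors in a large tensor product. A local lemma shows that they leave a large quotient. If the family has many well-spread derivatives, the quotient is small. Comparing the two estimates bounds $r$ from below (Theorem 4).

**Causal Masks.** Masking a generic Monarch convolution with block size $b$ multiplies its padded length by $\Omega(\sqrt b)$ (Theorem 1). The bound allows arbitrary dense matrices in the padded layer, and it also covers limits of such layers. For the multivariate Monarch matrices of [14] we give a matching construction. For the order-2 layer we also determine the arithmetic exponent of the masked forward pass and the cost of decoding (Theorems 2 and 3).

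**Sparse Tensors.** The generic rank of a matrix with a given zero pattern is the size of a largest matching. We prove an analogue for tensors (Theorem 5). A packing number $\lambda$ bounds the generic border rank of every pattern from below. For patterns made of large blocks it is correct up to a logarithmic factor, and up to a constant if the pattern is balanced. One consequence is that $d\times d$ matrix multiplication with generic coefficients has border rank $\Omega(d^{5/2})$, although the ordinary product has exponent at most $9/4$ [20].

**Summary.** The causal mask has a polynomial cost in padded length, and in running time it is equivalent to matrix multiplication. The method behind the first statement applies to any algebraic family of tensors.

## 2 Preliminaries

This section fixes the cost model and recalls what parameter counting can prove. We work over $\mathbb C$ and write $[n]=\{0,\dots,n-1\}$.

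**Bilinear Cost Model.** A bilinear layer $(k,u)\mapsto y$ on $\mathbb C^n$ is a tensor $T\in\mathbb C^n\otimes\mathbb C^n\otimes\mathbb C^n$. Its rank $\mathrm R(T)$ is the least $N$ such that

$$y=C\,(Ak\odot Bu),\qquad A,B\in\mathbb C^{N\times n},\quad C\in\mathbb C^{n\times N}.\tag{1}$$

Padding to length $N$, applying a matrix convolution and truncating is a special case of (1), so we call $N$ the *padded length*. Depth saves at most a factor of two: every arithmetic circuit for the layer uses at least $\mathrm R(T)/2$ nonscalar operations [6].

The border rank $\underline{\mathrm R}(T)\le\mathrm R(T)$ is the least $r$ such that $T$ is a limit of tensors of rank at most $r$. It does not increase under limits or under linear maps on the three factors.

**Generic Weights.** A *family* is a map $\theta\mapsto T(\theta)$ whose entries are rational functions defined on a nonempty Zariski open subset of $\mathbb C^\delta$. The condition $\underline{\mathrm R}\le r$ is Zariski closed. Hence the largest border rank in a family is attained outside a proper algebraic subset, and in particular for almost all real $\theta$. We call this value the *generic* border rank.

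**Parameter Counting.** Project a family to a format whose side lengths sum to $s$. Even if the projections vary, the image has dimension at most $\min(s^3,\delta+ns)$. A rank-one tensor in that format has about $s$ parameters. Counting therefore proves a bound of order at most $n+\min(s^2,\delta/s)\le n+\delta^{2/3}$.

## 3 Masked Monarch Convolutions

We now define the masked layer and state its costs.

### 3.1 Monarch Matrices

Let $n=b^p$ with $b\ge2$. Write indices in base $b$, with digit 1 the least significant. A matrix *acts on digit $a$* if its $(i,j)$ entry vanishes unless $i$ and $j$ agree in all other digits. Such a matrix consists of $n/b$ independent $b\times b$ blocks. An order-$p$ Monarch matrix is

$$M=P_1B_p\cdots B_1P_0,$$

where $B_a$ acts on digit $a$ and $P_0,P_1$ are fixed permutations. The multivariate construction in the appendix of [14] has $P_0=I$. The order-2 form $PLPRP$ in its main text has $P_0$ exchanging the two digits. Order 1 gives all dense matrices.

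Let $\operatorname{tril}$ erase the entries above the diagonal. For invertible $M$, the *masked convolution* is

$$y=\operatorname{tril}\!\big(M^{-1}\operatorname{diag}(Mk)\,M\big)\,u.$$

After the invertible change of variables $k\mapsto Mk$, its tensor is

$$T_M=\sum_{l}\sum_{i\ge j}M^{-1}[i,l]\,M[l,j]\;e_i\otimes e_j\otimes e_l .$$

### 3.2 Padding

Without the mask, the layer has padded length $n$.

**Theorem 1.** *For every $b,p,P_0,P_1$, a generic order-$p$ Monarch matrix satisfies*

$$\underline{\mathrm R}(T_M)\ge \frac{n\sqrt b}{3000}.$$

*If $P_0=I$, then every invertible order-$p$ Monarch matrix satisfies $\mathrm R(T_M)\le 3pn\sqrt b$.*

For fixed $p$ and $P_0=I$, the generic padded length is thus $\Theta(n^{1+1/(2p)})$. It is $\Theta(n^{3/2})$ for dense matrices and $\Theta(n^{5/4})$ for order 2.

### 3.3 Training and Decoding

For running time, we consider the order-2 sequence mixer of [14] with a mask:

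$$y=\operatorname{tril}\!\big(M_2\operatorname{diag}(k)\,M_1\big)\,u,\qquad M_1=PLPRP,\quad M_2=PL'PR'P.\tag{2}$$

Here $n=b^2$, the matrices $L,R,L',R'$ are block diagonal with $b\times b$ blocks, and $P$ exchanges the digits. The unmasked layer takes $O(n^{3/2})$ operations. During training the weights change, so we treat them as inputs.

**Theorem 2.** *The smallest arithmetic circuit computing (2) from $L,R,L',R',k,u$ has size $n^{(\omega+1)/2+o(1)}$.*

With schoolbook matrix multiplication, our algorithm takes $\Theta(n^2)$ operations. The proof turns any polynomially faster circuit into a sub-cubic matrix multiplication algorithm. In this precise sense the quadratic bottleneck is real.

During decoding the weights are fixed. An *online linear program* executes instructions $v\leftarrow\alpha v'+\alpha'v''$ with arbitrary precomputed constants. It must produce $y_i$ before it reads $u_{i+1}$.

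**Theorem 3.** *Suppose the weights and kernel entries in (2) are algebraically independent over $\mathbb Q$, as almost all choices are. Then the shortest online linear program for (2) has $\Theta(n^{7/4})$ instructions.*

Since $\omega<5/2$, decoding this layer is polynomially more expensive than evaluating it on a known sequence.

## 4 Theoretical Analysis: Tensor Rank as Local Constraints

This section presents the lower bound method and the square-root law. Complete proofs are in the Appendix.

**Sampling the Derivatives.** Let $D$ be a subspace of $\mathbb C^n\otimes\mathbb C^n\otimes\mathbb C^n$. We measure how spread out $D$ is by testing it on random sets of coordinates.

**Definition 1.** The space $D$ *hits* a triple of sets $S_1,S_2,S_3\subseteq[n]$ if there are $i\in S_1$, $j\in S_2$ and matrices $Q_l$, for $l\in S_3$, such that

$$Q_l\otimes e_l\in D\ \text{ for all } l\in S_3,\qquad \sum_{l\in S_3}Q_l=e_i\otimes e_j .$$

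The simplest case is that $D$ contains $e_i\otimes e_j\otimes e_l$ for some $(i,j,l)\in S_1\times S_2\times S_3$.

**Theorem 4.** *Let $T(\theta)$ be a family in which every member has border rank at most $r$. Let $D$ be the span of its partial derivatives at any point $\theta_0$. Fix $\rho>0$, and put each index into each of $S_1,S_2,S_3$ independently with probability $1-e^{-\rho}$. Then*

$$\Pr\big[D\text{ does not hit }(S_1,S_2,S_3)\big]\ \ge\ e^{-6r\rho^2}.$$

The gain comes from the exponential form of this estimate. A union bound would give a right side of the form $1-O(r\rho^2)$, which can only prove $r=\Omega(\rho^{-2})$. Theorem 4 multiplies this by the logarithm of the inverse probability, which can be polynomially large.

**The Square-Root Law.** A *pattern* is a nonempty set $\Phi\subseteq[m]^3$. A *line* of $[m]^3$ fixes two coordinates, and a *slice* fixes one.

**Definition 2.** For $w\ge1$, a pattern is *$w$-spread* if it has at most $w$ points on each line and at most $w^2$ points in each slice. Define

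$$\lambda(\Phi)=\max\big\{\,|\Psi|/w\ :\ w\ge1,\ \Psi\subseteq\Phi\text{ is }w\text{-spread}\,\big\}.$$

The case $w=1$ gives the largest matching. Let $\Phi^{(\beta)}\subseteq[m\beta]^3$ be the pattern obtained by replacing each point with a full $\beta\times\beta\times\beta$ block.

**Theorem 5.** *For every pattern $\Phi\subseteq[m]^3$ and every integer $\beta\ge1$, a generic tensor $T$ supported on $\Phi^{(\beta)}$ satisfies*

$$\underline{\mathrm R}(T)\ge\frac{\lambda(\Phi)\,\beta^2}{336}.$$

*If $\beta$ is sufficiently large in terms of $m$, then every tensor $T$ supported on $\Phi^{(\beta)}$ satisfies*

$$\mathrm R(T)\le\min\Big\{4\sqrt{m|\Phi|},\ \ 13\,\lambda(\Phi)(\log_2m+2)\Big\}\,\beta^2 .$$

Call $\Phi$ *balanced* if it is $O(\sqrt{|\Phi|/m})$-spread. Put $n=m\beta$ and $\delta=|\Phi|\beta^3$. For balanced patterns the lower bound is $\Omega(\sqrt{n\delta})$ at every block size, and the upper bound is $4\sqrt{n\delta}$ for large blocks.

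The lower bound follows from Theorem 4 and Janson's inequality. For the upper bound, we show that $d$ blocks in one slice can be computed together at the cost of $O(\sqrt d)$ blocks.

**Learned Masks.** Taking $\beta=1$ gives bounds for familiar operations with generic coefficients $\gamma$.

**Corollary 1.** *The weighted causal convolution $y_i=\sum_{j\le i}\gamma_{ij}k_{i-j}u_j$ of length $n$ has generic border rank at least $n^{3/2}/672$. The weighted matrix product $Z_{il}=\sum_j\gamma_{ijl}X_{ij}Y_{jl}$ of $d\times d$ matrices has generic border rank at least $d^{5/2}/336$.*

*Proof.* The first support has at least $n^2/2$ points and is $\sqrt n$-spread. The second has $d^3$ points and is $\sqrt d$-spread. ∎

## 5 Related Work

**Causal Structured Layers.** The constructions of Fu et al. [14] are causal by design and do not mask an arbitrary layer, so they are consistent with Theorem 1. Fast masking is known for low-rank attention with structured masks [7], and for the DFT matrix [9].

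**Border Rank Lower Bounds.** Landsberg and Michałek [16] proved border rank at least $2.02n$ for explicit weighted convolutions on the maximal tight support of [8]. For generic weights on that support, projection and counting give $\Omega(n^{4/3})$, and Theorem 5 gives $\Omega(n^{3/2})$. Lovitz [18] recently reached $3n-o(n)$ for explicit tensors. Our bounds concern generic weights and do not improve explicit ones. Li [17] determined the exact generic rank when the pattern consists of two disjoint cubes. Pudlák, Rödl and Sgall [22], following Razborov, studied a restricted notion of rank for convolution, for which Razborov had proved an $n^{3/2}$ lower bound.

**Techniques.** Differentiating a decomposition is the idea behind Terracini's lemma. Lemma 1 is an instance of the quantum local lemma of Ambainis, Kempe and Sattath [3], and our proof of it follows theirs. The resulting estimate resembles Fröberg's prediction for ideals generated by quadrics [13]. The contribution here is to combine these tools into Theorem 4.

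Lemma 2 combines Pan's aggregation [21], the subset scheme from coded caching [19], and a digit exchange of the kind used in [1, 2]. Theorem 2 pairs the results of [4] and [25], as Saha et al. [24] do for attention. Theorem 3 uses classical transcendence and batching arguments. Related bounds for dynamic algebraic problems appear in [12, 23].

## 6 Discussion and Conclusion

Constant padding cannot absorb the causal mask of a generic learned convolution of fixed order. The reason is a general inequality between border rank and derivatives, which also gives the generic rank of block-sparse tensors up to a logarithmic factor.

The results have limits. They concern exact computation and its limits, and they do not address fixed numerical precision. The constants make them asymptotic statements. Theorem 1 counts elementwise products, so it is not a lower bound on total arithmetic beyond the cost of reading the weights.

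Two exponents remain open. For the ordering $PLPRP$, Theorem 1 places the generic padded length between $n^{5/4}$ and $n^{3/2}$. Our upper bound in Theorem 5 needs very large blocks, so it does not show that the exponent $3/2$ in Corollary 1 is exact.

## Appendix A: Missing Details from Sections 3 and 4

Section A.1 lists the results we use. We prove Theorem 4 in A.2, and deduce Theorems 5 and 1 in A.3 and A.4. Section A.5 treats running time.

### A.1 Background and Notation

**Fact 1** (Alder; see [6, Chapter 20]). Let $\mathbb K$ be algebraically closed, and let $T$ lie in the Zariski closure of the tensors of rank at most $r$ over $\mathbb K$. Then there are vectors $a_t,b_t,c_t$ over the Laurent series field $\mathbb K((\epsilon))$ with

$$\sum_{t=1}^r a_t\otimes b_t\otimes c_t=T+O(\epsilon).$$

**Fact 2** (Janson; see [15, Theorem 2.14]). Choose a random subset of a finite set by including elements independently. Let $A_1,\dots,A_h$ be nonempty fixed subsets, and let $I_a$ indicate that all of $A_a$ is chosen. Put $\mu=\sum_a\mathbb E I_a$. Put $\Delta=\sum\mathbb E[I_aI_{a'}]$, summed over ordered pairs with $A_a\cap A_{a'}\neq\emptyset$, including $a=a'$. Then

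$$\Pr\Big[\sum_a I_a=0\Big]\le e^{-\mu^2/(2\Delta)}.$$

**Fact 3** ([4, 6, 25]).

- If a polynomial can be computed with $s$ nonscalar operations, then all its first derivatives can be computed with $3s$.
- A bilinear map computed with $s$ nonscalar operations has rank at most $2s$.
- The direct sum of $b$ products of $h\times h$ matrices has rank at least $bh^\omega$.

### A.2 Proof of Theorem 4

Let $\mathbb L$ be a field. Take $3q$ *sites*, with $q\ge1$ of each of the types 1, 2 and 3. Let $\mathcal H$ be the tensor product of one copy of $\mathbb L^\nu$ for each site. An *edge* is a pair of sites of different types. There are $3q^2$ edges, and each meets fewer than $4q$ others.

**Lemma 1.** *For each edge $e$, let $Q_e$ be a subspace of dimension at most $r$ in the product of its two factors. Let $W_e\subseteq\mathcal H$ be $Q_e$ tensored with all the other factors. If $16qr\le\nu^2$, then*

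$$\dim\Big(\mathcal H\Big/\sum_eW_e\Big)\ \ge\ (1-2r/\nu^2)^{3q^2}\dim\mathcal H .$$

*Proof.* Put $\eta=r/\nu^2$. For a set $S$ of edges, let $W_S=\sum_{e\in S}W_e$ and $f(S)=\dim(\mathcal H/W_S)/\dim\mathcal H$. We prove by induction on $|S|$ that

$$f(S\cup\{e\})\ge(1-2\eta)f(S)\qquad\text{for all }e\notin S.\tag{3}$$

Let $S'\subseteq S$ consist of the edges disjoint from $e$. The difference $f(S)-f(S\cup\{e\})$ is the normalized dimension of the image of $W_e$ in $\mathcal H/W_S$. This is at most the normalized dimension of its image in $\mathcal H/W_{S'}$.

Write $\mathcal H=\mathcal H_e\otimes\mathcal H'$, where $\mathcal H_e$ is the product of the two factors of $e$. Then $W_{S'}=\mathcal H_e\otimes W'$ for some $W'\subseteq\mathcal H'$. The image of $W_e$ in $\mathcal H/W_{S'}$ is therefore $Q_e\otimes(\mathcal H'/W')$, and so

$$f(S)-f(S\cup\{e\})\le\eta f(S').$$

Now add the edges of $S\setminus S'$ to $S'$ one at a time. Each is added to a set smaller than $S$, so the induction hypothesis gives

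$$f(S)\ge(1-2\eta)^{4q}f(S')\ge(1-8q\eta)f(S')\ge f(S')/2 .$$

These two inequalities prove (3). Applying (3) once for each edge proves the lemma. ∎

We prove Theorem 4 in three steps. Embed $\mathbb C^n$ in $\mathbb C^\nu$ by appending zeros, and put $q=\lfloor\rho\nu\rfloor$. For large $\nu$ we have $q\ge1$ and $16qr\le\nu^2$.

**Step 1: Differentiate a decomposition.** Let $\mathbb K$ be the algebraic closure of $\mathbb C(\theta_1,\dots,\theta_\delta)$, and let $\mathbb L=\mathbb K((\epsilon))$. The ideal of the tensors of rank at most $r$ is the kernel of a substitution map defined over $\mathbb Q$. It is therefore generated by polynomials over $\mathbb Q$. These vanish identically on the family, so Fact 1 applies to $T(\theta)$ as a tensor over $\mathbb K$:

$$\sum_{t=1}^r a_t\otimes b_t\otimes c_t=T(\theta)+O(\epsilon).$$

In characteristic zero, each derivation $\partial_h=\partial/\partial\theta_h$ extends to $\mathbb K$. Extend it to $\mathbb L$ coefficient by coefficient. The product rule gives

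$$E_h:=\sum_{t}\big(\partial_ha_t\otimes b_t\otimes c_t+a_t\otimes\partial_hb_t\otimes c_t+a_t\otimes b_t\otimes\partial_hc_t\big)=\partial_hT(\theta)+O(\epsilon).\tag{4}$$

On edges of types $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, let $Q_e$ be the span of the tensors $a_t\otimes b_t$, $a_t\otimes c_t$ and $b_t\otimes c_t$, respectively. Each $Q_e$ has dimension at most $r$.

**Step 2: Apply the local lemma.** Form a matrix $\Gamma$ with columns in $\mathcal H$ as follows. Choose an index $h$ and one site of each type. Put $E_h$ on these three sites and a standard basis vector on every other site. Include one column for each such choice.

By (4), every column lies in $\sum_eW_e$. Lemma 1 therefore bounds the codimension of the column space from below.

The entries of $\Gamma$ are power series in $\epsilon$. Their constant terms are zeros or entries of the tensors $\partial_hT(\theta)$. Set $\epsilon=0$ and then $\theta=\theta_0$. Vanishing minors remain zero, so the rank does not increase. We obtain a complex matrix whose column space $\mathcal D$ is spanned by all placements of $D$ on three sites of distinct types. It satisfies

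$$\frac{\operatorname{codim}\mathcal D}{\nu^{3q}}\ \ge\ (1-2r/\nu^2)^{3q^2}.\tag{5}$$

**Step 3: Count basis tensors.** For a standard basis tensor $v$ of $(\mathbb C^\nu)^{\otimes3q}$, let $S_a(v)$ be the set of indices in $[n]$ that appear on its sites of type $a$.

Suppose $D$ hits $(S_1(v),S_2(v),S_3(v))$, with witnesses $i$, $j$ and $Q_l$. Choose a site of type 1 carrying $i$ and a site of type 2 carrying $j$. On these two sites, expand $e_i\otimes e_j=\sum_lQ_l$. In the $l$th summand, some site of type 3 carries $e_l$, and $Q_l\otimes e_l\in D$. Every summand thus lies in $\mathcal D$, and so does $v$.

The quotient by $\mathcal D$ is therefore spanned by the basis tensors that are not hit. By (5), a uniformly random $v$ is not hit with probability at least $(1-2r/\nu^2)^{3q^2}$.

Let $\nu\to\infty$. This lower bound tends to $e^{-6r\rho^2}$. The three sets $S_a(v)$ are independent, and for each $A\subseteq[n]$,

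$$\Pr[S_a(v)\cap A=\emptyset]=(1-|A|/\nu)^q\ \longrightarrow\ e^{-\rho|A|}.$$

By inclusion–exclusion, the sets converge in distribution to those in the theorem. There are finitely many triples of subsets of $[n]$, so the inequality passes to the limit. ∎

### A.3 Proof of Theorem 5

#### A.3.1 Lower Bound

Let $\Psi$ be $w$-spread, and let $r$ be the generic border rank of tensors supported on $\Psi$. Use the entries as parameters. Then $D$ contains $e_i\otimes e_j\otimes e_l$ for all $(i,j,l)\in\Psi$. Hence $D$ hits $(S_1,S_2,S_3)$ whenever $S_1\times S_2\times S_3$ meets $\Psi$.

Take $\rho=1/w$. The inclusion probability $\pi=1-e^{-1/w}$ lies between $(1-1/e)/w$ and $1/w$. In Fact 2 we therefore have

$$\mu=|\Psi|\pi^3\ge\frac{|\Psi|}{4w^3}.$$

A point of $\Psi$ shares exactly two coordinates with at most $3w$ other points, and exactly one coordinate with at most $3w^2$. Thus

$$\Delta\le\mu\,(1+3w\pi+3w^2\pi^2)\le7\mu .$$

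Theorem 4 and Fact 2 give $e^{-6r/w^2}\le e^{-\mu/14}$. It follows that $r\ge|\Psi|/(336w)$.

If $\Psi\subseteq\Phi$ is $w$-spread, then $\Psi^{(\beta)}$ is $w\beta$-spread and has $|\Psi|\beta^3$ points. Its generic border rank is at least $|\Psi|\beta^2/(336w)$. Tensors supported on $\Psi^{(\beta)}$ are also supported on $\Phi^{(\beta)}$, so maximizing over $\Psi$ and $w$ proves the lower bound.

#### A.3.2 Blocks in One Slice

**Lemma 2.** *Suppose a tensor is supported on $d$ blocks of size $\beta\times\beta\times\beta$ that lie in one slice of blocks. If $\beta$ is sufficiently large in terms of $d$, its rank is at most $4\sqrt d\,\beta^2$.*

*Proof.* Write the tensor as a trilinear form, with $x$ denoting the variables common to all blocks. We may give each block $e\in[d]$ its own variables $y_e$ and $z_e$, since identifying variables afterwards cannot increase rank.

Put $t=\lfloor\sqrt d\rfloor$. Assume first that $\binom dt d^d$ divides $\beta$. Index the variables as $x_{S,a}$ and $y_{e,c}$, where

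$$S\in\binom{[d]}t,\qquad a\in[d]^d\times\Big[\beta\big/\big(\tbinom dt d^d\big)\Big],\qquad c\in[d]^d\times[\beta/d^d].$$

Call the first $d$ components of $a$ and $c$ their *digits*. The form is

$$T=\sum_{e,S,a,c}x_{S,a}\,y_{e,c}\,\ell_{e,S,a,c},$$

where $\ell_{e,S,a,c}$ is a linear form in $z_e$.

Call the following pairs of variables *cheap*:

1. $x_{S,a}$ and any variable of $z_e$ with $e\in S$. There are $t\beta^2$ such pairs.
2. $x_{S,a}$ and $y_{e,c}$, when $a$ and $c$ have the same $e$th digit. There are $\beta^2$ such pairs.

If every monomial of a form contains a cheap pair, the form has rank at most $(t+1)\beta^2$. To see this, assign each monomial to one of its cheap pairs and factor that pair out.

Let $(a^e,c^e)$ be the result of exchanging the $e$th digits of $a$ and $c$. For every set $W\subseteq[d]$ of size $t+1$ and every $(a,c)$, take the rank-one form

$$\Big(\sum_{e\in W}x_{W\setminus e,\,a^e}\Big)\Big(\sum_{e\in W}y_{e,\,c^e}\Big)\Big(\sum_{e\in W}\ell_{e,\,W\setminus e,\,a^e,\,c^e}\Big).\tag{6}$$

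Expand (6), and consider the term with indices $e_1,e_2,e_3$ from the three sums.

- If $e_1\ne e_3$, then $e_3\in W\setminus e_1$. Each monomial of the term contains a cheap pair of the first kind.
- If $e_1\ne e_2$, then the $e_2$th digits of $a^{e_1}$ and $c^{e_2}$ both equal that of $a$. The term contains a cheap pair of the second kind.
- Exchanging a digit is a bijection on pairs $(a,c)$. Over all forms (6), the terms with $e_1=e_2=e_3$ therefore list each summand of $T$ with $e\notin S$ exactly once.

The summands of $T$ with $e\in S$ contain cheap pairs of the first kind. So $T$ minus the sum of the forms (6) has rank at most $(t+1)\beta^2$.

Since $d\le t^2+2t$, the number of forms (6) is

$$\binom d{t+1}\frac{\beta^2}{\binom dt}=\frac{d-t}{t+1}\beta^2\le t\beta^2 .$$

Hence $\mathrm R(T)\le(2t+1)\beta^2\le3\sqrt d\,\beta^2$.

For general $\beta$, append zero coordinates to reach the next multiple of $\binom dt d^d$. For large $\beta$ this increases $\beta^2$ by a factor of at most $4/3$. ∎

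#### A.3.3 Upper Bounds

Let $d_1,\dots,d_m\le m^2$ be the numbers of points of $\Phi$ in $m$ parallel slices. Lemma 2 and the Cauchy–Schwarz inequality give

$$\mathrm R(T)\le4\beta^2\sum_i\sqrt{d_i}\le4\sqrt{m|\Phi|}\,\beta^2 .$$

For the second bound, put $\lambda=\lambda(\Phi)$ and $h=\lceil\log_2m\rceil$. For $0\le s\le h$, choose an inclusion-maximal $2^s$-spread set $\Psi_s\subseteq\Phi$. Then $|\Psi_s|\le2^s\lambda$. Also $\Psi_h=\Phi$, because every pattern is $m$-spread.

Call a line *full at level $s$* if it contains $2^s$ points of $\Psi_s$. Call a slice full at level $s$ if it contains $4^s$ of them. Each point lies on three lines and in three slices. So level $s$ has at most $3\lambda$ full lines and at most $3\lambda/2^s$ full slices. By maximality, every point of $\Phi\setminus\Psi_s$ lies in one of them.

All blocks on one line together have rank at most $\beta^2$. The points on full lines, over all levels, therefore cost at most $3\lambda(h+1)\beta^2$.

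Consider a remaining point. It is not in $\Psi_0$, since every point of $\Psi_0$ lies on a full line. It is in $\Psi_h$. It thus belongs to $\Psi_{s+1}\setminus\Psi_s$ for some $s<h$. Assign it to a slice that contains it and is full at that level.

Level $s$ receives at most $2^{s+1}\lambda$ points, distributed among at most $3\lambda/2^s$ slices. By Lemma 2 and Cauchy–Schwarz, these points cost at most $4\sqrt6\,\lambda\beta^2<10\lambda\beta^2$. The total is at most $13\lambda(h+1)\beta^2$, and $h+1\le\log_2m+2$. ∎

### A.4 Proof of Theorem 1

#### A.4.1 Lower Bound

Let $r$ be the generic border rank of $T_M$. Then $\underline{\mathrm R}(T_M)\le r$ for every invertible $M$ in the family.

Set every factor except $B_1$ to the identity. The positions split into $n/b$ classes of size $b$, and $M$ does not mix different classes. Each class inherits the time order. After relabeling, $T_M$ is the direct sum of $n/b$ tensors $T_G$, with an independent matrix $G\in\mathrm{GL}_b$ for each class.

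Taking every $G=I$ gives the diagonal tensor, so $r\ge n$. This proves the bound for $b<32$. Assume from now on that $b\ge32$, and put $w=\lfloor\sqrt{b/2}\rfloor\ge4$.

**Isolating windows.** Within each class, choose disjoint sets of $w$ positions in the time order

$$J_1<I_1<J_2<I_2<\dots<J_w<I_w .$$

Also choose disjoint sets $F,F'$ of $w^2$ row indices of $G$ each. Both choices are possible because $2w^2\le b$.

Keep only the coordinates in $\bigcup I_s$ in the first factor, $\bigcup J_s$ in the second, and $F$ in the third. Scale the coordinates of $I_s$ by $\epsilon^s$ and those of $J_s$ by $\epsilon^{-s}$. The mask retains $I_s\times J_{s'}$ exactly when $s'\le s$. As $\epsilon\to0$ we obtain

$$T'_G=\sum_{l\in F}\sum_{s=1}^w c_l^s\otimes g_l^s\otimes e_l .$$

Here $c_l^s$ is column $l$ of $G^{-1}$ restricted to $I_s$, and $g_l^s$ is row $l$ of $G$ restricted to $J_s$. The direct sums of the tensors $T'_G$ form a family of border rank at most $r$. We apply Theorem 4 to this family.

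**Finding derivatives.** In each class choose $G$ with all minors nonzero, such as a Cauchy matrix. By Jacobi's complementary minor identity, all minors of $G^{-1}$ are nonzero as well. Let $D$ be the derivative space at this point.

Fix $l\in F$ and $j\in J_s$. The submatrix of $G$ on rows $F'$ and columns $\bigcup J_{s'}$ is invertible. So some combination $g$ of the rows in $F'$ restricts to $e_j$ on those columns.

Add $\tau g$ to row $l$ of $G$. In $G^{-1}$ this changes only the columns in $F'$, which do not occur in $T'_G$. Differentiating in $\tau$ gives

$$c_l^s\otimes e_j\otimes e_l\in D .$$

For fixed $s$, any $w$ of the vectors $c_l^s$ span $\mathbb C^{I_s}$. Consequently, $D$ hits $(S_1,S_2,S_3)$ if some class satisfies both of these conditions:

1. $|S_3\cap F|\ge w$.
2. For some $s$, the set $S_1$ meets $I_s$ and the set $S_2$ meets $J_s$.

Indeed, take $i\in S_1\cap I_s$ and $j\in S_2\cap J_s$. Write $e_i=\sum_{l\in S_3\cap F}\alpha_lc_l^s$. Set $Q_l=\alpha_lc_l^s\otimes e_j$ for these $l$, and $Q_l=0$ for all others.

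**Sampling.** Take $\rho=4/w\le1$, so that $1-e^{-\rho}\ge2/w$. Then $|S_3\cap F|$ is binomial with mean at least $2w$. By the Chernoff bound, condition 1 fails with probability at most $e^{-w/4}$.

Each $s$ fails the test in condition 2 with probability at most $2e^{-4}<e^{-3}$, independently of the others. A class therefore fails with probability at most

$$e^{-w/4}+e^{-3w}\le e^{-w/5}.$$

Different classes are independent, so Theorem 4 gives

$$e^{-96r/w^2}\le e^{-(n/b)\,w/5}.$$

Since $w\ge\frac45\sqrt{b/2}$, we conclude that

$$r\ge\frac{nw^3}{480\,b}\ge\frac{n\sqrt b}{3000}.$$

#### A.4.2 Upper Bound

First consider the strictly lower triangular part of a $b\times b$ matrix $G^{-1}\operatorname{diag}(\kappa)G$, where $\kappa$ is linear in $k$. Split the positions into consecutive windows of length $\lceil\sqrt b\rceil$, the last possibly shorter.

Pairs of positions within a window cost one product each, for a total of at most $b^{3/2}/2$. For each window after the first, apply the unmasked matrix to the inputs preceding the window and keep the outputs inside it. This costs $b$ products for each of at most $\sqrt b$ windows. The rank is at most $\frac32b^{3/2}$.

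Now let $P_0=I$ and $H=M^{-1}\operatorname{diag}(Mk)M$. The diagonal of $H$ costs $n$ products. Group the pairs $i>j$ by the most significant digit $a$ at which they differ. Fix $a$, and write

$$H=A^{-1}B_a^{-1}XB_aA,\qquad A=B_{a-1}\cdots B_1 .$$

The matrix $X$ is linear in $k$ and preserves digits $1,\dots,a$.

The mask for group $a$ depends only on digits $a,\dots,p$. The matrices $A^{\pm1}$ preserve those digits, so the mask may be applied directly to $B_a^{-1}XB_a$.

This mask first requires the digits above $a$ to agree. The matrices $B_a^{\pm1}$ preserve those digits, so this requirement may be applied directly to $X$. It leaves only the diagonal of $X$. The remaining requirement on digit $a$ then gives $n/b$ independent problems of the $b\times b$ form above.

Summing over $a$ gives rank at most $n+\frac32pn\sqrt b\le3pn\sqrt b$. ∎

### A.5 Proofs of Theorems 2 and 3

Write position $tb+i$ as $(t,i)$, and use subscripts for the diagonal blocks of $L,R,L',R'$. Multiplying out $H=M_2\operatorname{diag}(k)M_1$ gives

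$$H[(t,i),(t',j)]=\sum_{f\in[b]}L'_i[t,f]\;K_f[i,j]\;R_j[f,t'],\tag{7}$$

where $K_f=R'_f\operatorname{diag}\big((k_{(g,f)})_{g\in[b]}\big)L_f$. Put

$$W_f[j,t]=R_j[f,t]\,u_{(t,j)},\qquad V_f[j,t]=\sum_{t'<t}W_f[j,t'].$$

The masked output is then

$$y_{(t,i)}=\sum_fL'_i[t,f]\;\big(K_fV_f+\operatorname{tril}(K_f)W_f\big)[i,t].\tag{8}$$

**Proof of Theorem 2.** Equation (8) uses $O(b)$ products of $b\times b$ matrices and $O(b^3)$ further operations. This gives the upper bound $b^{\omega+1+o(1)}$.

Conversely, take a circuit of size $s$ and put $h=\lfloor b/2\rfloor$. Set all entries of $u$ and $k$ to 1, and set $R'=I$. Set $L_f[i,j]=0$ unless $i<h\le j<2h$. Then $K_f=L_f$ and $\operatorname{tril}(K_f)=0$.

Substitute $R_j[f,t]=V_f[j,t+1]-V_f[j,t]$, with $V_f[j,0]=V_f[j,b]=0$. This linear substitution makes the entries $V_f[j,t]$ with $1\le t<b$ independent variables.

By (8), the derivatives of $\sum_{t,i}y_{(t,i)}$ with respect to the entries of $L'$ are the entries of the matrices $L_fV_f$. These include $b$ products of $h\times h$ matrices on disjoint variables. Fact 3 gives $6s\ge bh^\omega$. Hence $s=\Omega(b^{\omega+1})=\Omega(n^{(\omega+1)/2})$. ∎

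**Proof of Theorem 3.** For the upper bound, use windows of $\lceil n^{3/4}\rceil$ positions. At the start of a window, apply the unmasked layer to the inputs read so far. Within the window, add the new contributions using precomputed entries of $H$. Each of the $O(n^{1/4})$ windows costs $O(n^{3/2})$ instructions.

For the lower bound, put $w=\lfloor\sqrt b\rfloor$. Form $\lfloor b/(2w)\rfloor$ disjoint groups of $2w$ consecutive values of $t$. Fix a group, with first half $J$ and second half $I$. The $w^2b^2$ entries (7) with $t\in I$ and $t'\in J$ all survive the mask.

We claim that these entries are algebraically independent. Assign a distinct $f(t,t')\in[b]$ to each pair in $I\times J$. For all $i$ and $j$, set

$$L'_i[t,f(t,t')]=R_j[f(t,t'),t']=1,$$

and set the other entries of $L'$ and $R$ to zero. Also set $R'=I$ and $k=\mathbf 1$. The entries become the distinct variables $L_{f(t,t')}[i,j]$. So they are algebraically independent as polynomials in the weights and kernel. Their values at the given algebraically independent point are then algebraically independent over $\mathbb Q$.

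Consider the instructions executed after the first input of the group is read and before any input beyond the group is read. Set all inputs outside the group to zero. Every value computed earlier is then zero. The $w^2b^2$ entries are therefore polynomials over $\mathbb Q$ in the constants of these instructions. Each instruction has two constants, so there are at least $w^2b^2/2$ instructions.

Different groups use disjoint sets of instructions. The total is $\Omega(b^{7/2})=\Omega(n^{7/4})$. ∎
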